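# When networks of symmetric Simple Volatile Memristors can show self-crossing hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamsma, van Roij and Spitoni proved that a symmetric Simple Volatile Memristor (SVM) under an antisymmetric periodic voltage has a type II hysteresis loop, one that does not cross itself at the origin. We determine exactly for which devices this extends to networks. Consider two-terminal networks made of copies of a given symmetric SVM and of quadratic SVMs, which have steady-state conductance $c+\beta v^2$ with $c>0$, $\beta\ge0$ and arbitrary memory times. All stable loops of all such networks are of type II if and only if the given SVM is incrementally passive. Otherwise, for every sufficiently long period, some network answers a pure sine wave with a stable self-crossing loop. For a positive even polynomial $h$, networks made only of SVMs with steady-state conductance $h$ and arbitrary memory times can have such a loop precisely when $\deg h\ge4$. These networks are large. With tailored conductances, two symmetric SVMs and a resistor suffice, whereas one symmetric SVM with resistors never does.

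## 1 Introduction

Volatile memristors supply the short-term memory in many proposals for brain-inspired hardware, including fluidic devices that compute with ions. The first measurement on such a device is usually its pinched current-voltage loop. The loop is of type I if its branches cross at the origin and of type II if they are tangent there [1]. Finer classifications by self-crossings and rotation numbers have appeared recently [2,3].

Kamsma, van Roij and Spitoni [4] introduced Simple Volatile Memristors (SVMs) and linked the type of the loop to the symmetry of the device. Their Lemma 1 states that a symmetric SVM under an antisymmetric sweeping potential is of type II. SVMs are now also studied in networks [5], and a network of symmetric devices is again a symmetric device. The proof in Ref. [4], however, uses that the periodic response is unique. A network could instead have two asymmetric responses that mirror each other.

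The classical sufficient condition for uniqueness is incremental passivity, or monotonicity. It goes back to Duffin and Minty [6,7] and was developed for periodically driven circuits by Chaffey and Sepulchre [8]. Memristors generally lack this property [9]. Converse passivity theorems [10,11] and the principle of local activity [12] show that a lack of passivity can cause instability. The former may use an arbitrary passive environment, and the latter concerns a constant operating point. Here the environment must consist of symmetric SVMs and one voltage source, and the device may be locally passive at every constant voltage. We know of no earlier converse in this setting.

In Sec. 2 we state our results, which identify incremental passivity as the exact limit of the symmetry lemma. In Sec. 3 we give the classical half of the argument and examine which SVMs are incrementally passive. The law $1+\beta v^2$ with $\beta\ge0$ qualifies, and any nonconstant law that qualifies at all voltages must grow quadratically. In Sec. 4 we prove the converse. We turn an arbitrary violation of incremental passivity into a stable type I loop, using auxiliary quadratic SVMs but no capacitors, inductors, transformers or batteries. The longer approximation steps are in the Appendix.

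## 2 Networks of Simple Volatile Memristors

**Definition 1.** A *symmetric SVM* with memory time $\tau>0$ obeys
$$i=gv,\qquad \tau\dot g=h(v)-g,$$
where the steady-state conductance $h$ is positive, even and analytic on an operating range $J=(-a,a)$, $0<a\le\infty$. It is *quadratic* if $J=\mathbb R$ and $h=c+\beta v^2$ with $c>0$, $\beta\ge0$. The case $\beta=0$ represents a resistor.

A *network* is a finite connected graph with an SVM on each edge and two terminals at potentials $V(t)$ and $0$. By Kirchhoff's laws, edge $e$ has voltage $m_e(g)V$ and the terminal current is $G(g)V$. The functions $m_e$ and $G$ are smooth, and $\partial G/\partial g_e=m_e^2$. The dynamics are
$$\tau_e\dot g_e=h_e\big(m_e(g)V(t)\big)-g_e. \tag{2.1}$$
Throughout, $V$ is an *antisymmetric sweeping potential*: it is smooth, $V(t+T/2)=-V(t)$, and its only zeros are simple ones at the multiples of $T/2$. Eq. (2.1) then has period $T/2$.

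**Definition 2.** A *response* is a $T$-periodic solution of Eq. (2.1) with all voltages in their operating ranges. It is *stable* if it is exponentially stable, and *asymmetric* if it is not $T/2$-periodic. Write $[f]=f(0)-f(T/2)$. A response is of *type I* if $[G]\ne0$ and of *type II* otherwise.

The slopes of the loop at the origin are $G(0)$ and $G(T/2)$, so these types agree with those of Ref. [4].

**Definition 3.** An SVM is *incrementally passive* if any two voltage signals, applied from the rest state $g(0)=h(0)$, satisfy
$$\int_0^S(v_1-v_2)(i_1-i_2)\,dt\ge0\qquad\text{for all }S>0.$$
Signals are piecewise continuous with values in a compact subset of $J$.

This property depends only on $h$ and $J$, since $\tau$ can be scaled away.

**Theorem 1.** *Fix a symmetric SVM. Consider networks of copies of it and of quadratic SVMs with arbitrary parameters and memory times.*

*(i) If the SVM is incrementally passive, then a stable response of such a network is its only response to that potential, and is of type II.*

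*(ii) If it is not, then for every sufficiently large $T$ there are such a network and an amplitude $A$ with a stable type I response to $V=A\sin(2\pi t/T)$.*

For polynomials the auxiliary quadratic devices can be dropped.

**Theorem 2.** *Let $h$ be an even polynomial that is positive on $J=\mathbb R$. Consider networks in which every edge has steady-state conductance $h$, with arbitrary memory times.*

*(i) If $\deg h\le2$, every network has exactly one response to each $V$. It is of type II and attracts all solutions at rate at least $1/\max_e\tau_e$.*

*(ii) If $\deg h\ge4$, then for every $T$ some network has a stable type I response to a sine wave of period $T$.*

## 3 Incremental passivity and type II loops

### 3.1 Uniqueness of stable responses

*Proof of Theorem 1(i).* We use Minty's argument [7]. Let $u$ range over the continuous $T$-periodic potentials of the interior nodes that keep all voltages in range. These form an open convex set. Let $F(u)$ be the net periodic currents leaving those nodes. The map $F$ is continuous, and its zeros correspond to responses.

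Quadratic SVMs are incrementally passive, by Lemma 1 below if $\beta>0$ and trivially if $\beta=0$. Apply Definition 3 to each edge over many periods. Transients contribute a bounded amount, so summing over edges gives
$$\langle F(u)-F(u'),u-u'\rangle\ge0$$
in $L^2(0,T)$. If $u_0,u_1$ are zeros and $u_s=(1-s)u_0+su_1$ with $0\le s\le1$, then $\langle F(u),u-u_s\rangle\ge0$ for all $u$. Taking $u=u_s\pm\epsilon\xi$ and $\epsilon\to0$ gives $F(u_s)=0$.

Two different responses are therefore joined by a continuum of responses. A stable response is isolated, so it is the only one. It then equals its own shift by $T/2$, and $[G]=0$. ∎

### 3.2 Which SVMs are incrementally passive

**Lemma 1.** *If $(h'(v)-2\beta v)^2\le8\beta\inf_Jh$ on $J$ for some $\beta>0$, then the SVM is incrementally passive.*

*Proof.* Let $\Delta$ denote the difference of two solutions and a bar their mean. Then $\Delta i=\bar g\,\Delta v+\bar v\,\Delta g$. The mean value theorem for $h-\beta v^2$ gives $\Delta h=(2\beta\bar v+r)\Delta v$ with $r^2\le8\beta\inf h$. Hence
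$$\Delta v\,\Delta i-\frac{d}{dt}\frac{\tau(\Delta g)^2}{4\beta}=\bar g(\Delta v)^2-\frac{r}{2\beta}\Delta v\,\Delta g+\frac{(\Delta g)^2}{2\beta}. \tag{3.1}$$
Since $\bar g\ge\inf h$, the right side is nonnegative. Integrate from $\Delta g(0)=0$. ∎

*Proof of Theorem 2(i).* Let $h=c+\beta v^2$ with $\beta>0$, the constant case being trivial. Then $r=0$ in Eq. (3.1). For two solutions of the network, Kirchhoff's laws give $\sum_e\Delta v_e\Delta i_e=0$. Therefore
$$\frac d{dt}\sum_e\tau_e(\Delta g_e)^2\le-2\sum_e(\Delta g_e)^2 .$$
The half-period map is thus a contraction of the closed invariant set $\{g_e\ge c\}$. Its fixed point is a type II response, and the inequality gives the stated attraction. ∎

For necessary conditions we set $\tau=1$ and linearise about a *bias* $v(t)$. The deviations $x,y,j$ of voltage, conductance and current obey
$$\dot g=h(v)-g,\qquad \dot y=h'(v)x-y,\qquad j=gx+vy. \tag{3.2}$$
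Incremental passivity is equivalent to
$$\int_0^S xj\,dt\ge0\quad\text{for all }v,x,S,\text{ when }g(0)=h(0),\ y(0)=0. \tag{3.3}$$
One direction follows by differentiation, and the other by integrating along the segment between two signals.

**Lemma 2.** *If $h$ is nonconstant and the SVM is incrementally passive on $J=\mathbb R$, then*
$$0<\liminf_{v\to\infty}h(v)/v^2\le\limsup_{v\to\infty}h(v)/v^2<\infty .$$

*Proof.* We write a deviation at one bias and read it at another. Abbreviate $h_k=h(v_k)$ and $h_k'=h'(v_k)$. Take $v_1$ with $h_1'\neq0$, and $v_2>0$ with $v_2h_2'\le2h_2$. Apply the two biases in turn, for durations $t_k=1/(1+h_k)$. Then $g\le C:=h(0)+2$ throughout.

In the first stage choose the constant $x$ that brings $y$ from $0$ to $1$. It satisfies $|x|\le2/(|h_1'|t_1)$, and the stage contributes at most $(Cx^2+|v_1x|)t_1$ to Eq. (3.3).

In the second stage take $x=-s<0$. At time $t$ into this stage, $y=e^{-t}-sh_2'(1-e^{-t})$, so $xj\le(C+2)s^2-sv_2/3$. Minimising over $s$, Eq. (3.3) yields
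$$\frac{v_2^2}{36(C+2)(1+h_2)}\le\frac{4C(1+h_1)}{h_1'^2}+2\left|\frac{v_1}{h_1'}\right|. \tag{3.4}$$

The derivative of $q=h/v^2$ has the sign of $vh'-2h$, and $q\to\infty$ as $v\downarrow0$. If $\liminf q=0$, fix $v_1$ and let $v_2$ be the first point with $q=\epsilon$. It is admissible, and the left side of Eq. (3.4) diverges as $\epsilon\to0$.

If $\limsup q=\infty$, fix a small $v_2$ and let $v_1$ be the first point beyond $1$ where $q$ reaches a large value $K$. There $h_1'\ge2h_1/v_1$, so the right side is $O(1/K)$. Both cases contradict Eq. (3.4). ∎

**Remark 1.** The symmetric example plotted in Ref. [4] is $h=1-\beta v^2$ with $\beta=2/3$. Lemma 1 applies when $3\beta a^2\le1$. On a larger range, a constant bias with $(vh)'<0$ violates Eq. (3.3) for $x=1$ and large $S$. For this device, the two cases of Theorem 1 therefore meet exactly at $a=1/\sqrt2$.

**Remark 2.** On $J=\mathbb R$, Lemma 2 places every bounded nonconstant $h$ in case (ii), as well as $\cosh v$ and $1+v^4$. The last two have increasing static current-voltage curves. Their admittance $h+vh'/(1+\mathrm i\omega)$ has positive real part at every constant bias, so negative differential resistance is not needed.

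## 4 Networks with type I loops

Fix an even integer $b\ge2$ and a symmetric SVM with $\tau=1$ that is not incrementally passive. As intermediate components we use resistors and *power SVMs*, which have $h=\beta v^b$, $\beta>0$, and any memory time. In the networks that contain power SVMs, the resistors alone connect all nodes. The equations thus stay smooth where a conductance vanishes.

We use two standard persistence results for stable periodic solutions.

**(P1)** Such a solution persists, uniformly close and stable, under a perturbation of the vector field whose $C^1$ norm in the state, near the solution, has small integral over a period. Indeed, the period maps are then $C^1$-close.

**(P2)** Let $\dot\xi=f(t,\xi,\gamma)$, $\sigma\dot\gamma=k(t,\xi,\gamma)$ be smooth and $T$-periodic in $t$. Suppose $k=0$ has a smooth solution $\gamma^*(t,\xi)$ on which the eigenvalues of $\partial_\gamma k$ have negative real parts. Then a stable $T$-periodic solution of $\dot\xi=f(t,\xi,\gamma^*)$ persists, uniformly close and stable, for small $\sigma>0$ [13,14].

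Asymmetry and the condition $[G]\ne0$ are both preserved under uniformly small changes.

### 4.1 An ideal circuit

We first allow every element a prescribed bias and impose Kirchhoff's laws only on the deviations. We also let the wiring change with time. Many copies of the SVM will run through the same violation of Eq. (3.3) in a staggered sequence, so that together they deliver power continuously.

Choose $v,x$ on $[0,S]$ that violate Eq. (3.3). By continuity we may take step functions, with $x$ nonzero and rational. After rescaling $x$, the values of $1/x$ are integers. Let $p=xj$, extended by zero outside $[0,S]$.

Since $\int p<0$ and Riemann sums converge uniformly in their offset, there is a small $d>0$ with
$$\sum_{k\in\mathbb Z}p(t-kd)\le-1\quad\text{for all }t.$$
Let $N\ge(b+1)d$ be a common multiple of the values of $1/|x|$, and put
$$P(t)=N\sum_{k\ge0}(k+1)\,p(t-kd).$$
Boundedly many terms are nonzero, and they have $k=t/d+O(1)$. So $P(t)\le-Nt/d+O(1)$, and we can fix $M>0$ such that
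$$\ell(t):=M-(b+1)t-P(t)\ge3\qquad(t\ge0). \tag{4.1}$$
Finally set
$$D=\frac{24M}{3b-4},\qquad \lambda=\frac{3M}{3M+D}=\frac{3b-4}{3b+4}.$$

The ideal circuit runs during a *burst* $0\le t\le D$. It has three parts in parallel, with common deviation voltage $U$.

* **The bank.** For each $k\ge0$ with $kd<D$ there is a group of $N(k+1)$ copies of the SVM. They obey Eq. (3.2), with $g(0)=h(0)$. While $0\le t-kd<S$, they have bias $v(t-kd)$ and form parallel chains of length $1/|x(t-kd)|$, oriented by the sign of $x(t-kd)$. At other times they are unbiased and disconnected.
* **The store.** This is the linearisation of $\dot g=v^b$, $i=gv$ at bias $1$, with $g(0)=3M$. Its deviation $z$ obeys $\dot z=bU$, and its current is $(3M+t)U+z$.
* **The load.** It has conductance $\ell(t)$ until time $D-\delta$. After that it has conductance $\ell(t)-2$, in parallel with a *limiter* that draws the current $U+U^{b+1}$.

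Let $\zeta(z,y)$ be the final deviation of the store, given the initial deviations $z$ of the store and $y$ of the bank. Between bursts the bank will forget its state, while $z$ decays by the factor $\lambda$. This leads to the map
$$\Psi(z,y)=(\lambda\zeta(z,y),0).$$

**Lemma 3.** *For small $\delta>0$, the points $(\pm4M,0)$ form an exponentially stable 2-cycle of $\Psi$.*

*Proof.* Start from $(-4M,0)$. We check that $U\equiv1$ is the solution. Each device in group $k$ then sees the deviation $x(t-kd)$. The group has $N(k+1)|x|$ chains, each drawing $j\operatorname{sgn}x$, so the bank draws $P(t)$. The store has $z=-4M+bt$ and draws $-M+(b+1)t$. The load draws $\ell(t)$, also when the limiter is present.

These currents sum to zero by Eq. (4.1). Thus $\zeta=-4M+bD=4M/\lambda$. The map $\Psi$ is odd, which gives the cycle.

The only possibly nonzero eigenvalue of the derivative of $\Psi$ is $\lambda\,\partial_z\zeta$. Consider the variational solution with initial value $(-4M,0)$. The circuit is linear until $D-\delta$, so up to that time it coincides with the solution above.

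Let $\Sigma(t)$ be the total conductance of the linear circuit at frozen $z,y$. It lies between two positive constants. In the last interval the limiter raises the differential conductance to $\Sigma+b$, so the variation of $U$ is $\Sigma/(\Sigma+b)+O(\delta)$ instead of $1$. The final variation of $z$ therefore falls short of $4M/\lambda$ by a positive amount of order $\delta$. Hence $-1<\lambda\,\partial_z\zeta<0$, and by oddness the same holds at the other point. ∎

### 4.2 From the ideal circuit to a crossing loop

Put $\omega=2\pi/T$. The changing wiring and the prescribed biases can both be produced inside a fixed network.

**Lemma 4.** *For every sufficiently large $T$, some network of copies of the SVM, resistors and power SVMs has a stable asymmetric response to a potential $A\sin\omega t$.*

The proof is in the Appendix. An internal asymmetry might still be invisible at the terminals, so one more step is needed. We write $L_\sigma q$ for the periodic solution of $\sigma\dot\gamma=q-\gamma$. The operator $L_\sigma$ multiplies $e^{\mathrm in\omega t}$ by $1/(1+\mathrm in\omega\sigma)$.

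**Lemma 5.** *In Lemma 4 the response can be taken to be of type I.*

*Proof.* Suppose $[G]=0$. Some node has potential $m(t)V(t)$ with $m$ not $T/2$-periodic, since otherwise all conductances would be $T/2$-periodic.

Place a resistive divider across the terminals, with a tap at potential $\theta V$, $0<\theta<1$. This adds a constant to $G$. Join the tap to the node by a power SVM with coefficient $\eta$ and memory time $\sigma$, and write its conductance as $\eta\Gamma$. At $\eta=0$ the enlarged system is triangular and has a stable periodic solution with
$$\Gamma=L_\sigma\big((\theta-m)^bV^b\big).$$
This solution continues smoothly in $\eta$. For the enlarged network,
$$\frac{d[G]}{d\eta}\Big|_{\eta=0}=\big[\Gamma(\theta-m)^2\big]+\Lambda\big(\Gamma(\theta-m)V\big). \tag{4.2}$$
The first term is the direct effect of the new edge. The second is the effect of the injected current on the old conductances. The linear functional $\Lambda$ comes from the variational equation of the old network and does not depend on $\theta$ or $\sigma$.

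Eq. (4.2) is a polynomial in $\theta$, and its coefficient of $\theta^{b+1}$ is
$$-b\big[L_\sigma(mV^b)\big]-2\big[mL_\sigma(V^b)\big]+\Lambda\big(VL_\sigma(V^b)\big).$$
Put $s=1/\sigma$. Since $V^b$ is a finite sum of even harmonics, the last two terms are rational in $s$, with poles only at even multiples of $\mathrm i\omega$. If $q_n$ are the Fourier coefficients of the smooth function $mV^b$, the first term is
$$-2b\sum_{n\text{ odd}}\frac{q_ns}{s+\mathrm in\omega}.$$
Some odd $q_n$ is nonzero, so this meromorphic function has a pole that the other terms cannot cancel. Hence Eq. (4.2) is nonzero for some $\sigma>0$ and $\theta\in(0,1)$. A small $\eta>0$ then gives $[G]\ne0$. ∎

### 4.3 Completing the proofs

*Proof of Theorem 1(ii).* Use Lemma 5 with $b=2$. Add a small positive constant to the steady-state conductance of each power SVM and apply (P1). ∎

*Proof of Theorem 2(ii).* Let $h$ have leading term $\kappa v^b$, $b\ge4$. By Lemma 2, the law $1+v^b$ is not incrementally passive. It is realised by a resistor in parallel with a power SVM. Lemma 5 thus gives a stable type I response in a network of resistors and power SVMs only.

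Perturb the coefficients $\beta_e$ to rationals. Scale all conductances by a common factor so that $\beta_e=N_e\kappa$ with integers $N_e$. By (P1) we may replace $\kappa v^b$ by $\mu^{-b}h(\mu v)$ for large $\mu$. Now multiply all voltages by $\mu$ and all conductances by $\mu^b$. Edge $e$ then has steady-state conductance $N_eh$. We split it into $N_e$ parallel devices, whose differences decay at rate $1/\tau_e$.

Next perturb each resistor to a conductance $(k/l)h(0)$ with integers $k,l$. Replace it by $kn$ parallel chains of $ln$ devices with law $h$ and $\tau=1$. On the invariant set where these devices have equal conductances, the array is one SVM with law $(k/l)h(v/(ln))$. This tends to the constant $(k/l)h(0)$, so (P1) applies on that set for large $n$.

Deviations with zero sum over an array leave its conductance unchanged to first order. They decay at rate $1$ between chains and at rate $1+vh'(v)/g$ within a chain, where $v=O(1/n)$ is the voltage on one device. The response is therefore stable in the full state space. Scaling all memory times gives any $T$. ∎

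### 4.4 The smallest example

If the steady-state conductances may be tailored, very few devices are needed. The example below lets the voltage graze a threshold, a mechanism familiar from impact oscillators [15].

**Lemma 6.** *A network of resistors and one symmetric SVM has only type II responses. There are two symmetric SVMs that, together with one resistor, have a stable type I response to $2\sin t$.*

*Proof.* With one SVM, Eq. (2.1) is scalar. Its half-period map is increasing and has no 2-cycle.

For the example, put a conductance $2$ in series with two parallel SVMs. Take $\tau_1=\pi/\ln2$, $\tau_2=\pi/\ln4$ and
$$h_{1,2}(v)=1\pm\epsilon\,\tau_{1,2}\,f\big((v^2-1)/\epsilon^2\big),$$
with $f$ smooth and compactly supported in $(-3,-2)$. Write $g_{1,2}=1\pm\epsilon^2z_{1,2}$ and $y=z_1-z_2$. Then
$$v=\frac{\sin t}{1+\epsilon^2y/4},\qquad \dot z_k=\frac1\epsilon f\Big(\frac{v^2-1}{\epsilon^2}\Big)-\frac{z_k}{\tau_k}.$$
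On bounded sets of states, $f$ acts only at times $t=\pi/2+\epsilon s$ modulo $\pi$, with $s$ bounded. Its argument there tends to $-s^2-y/2$, while $y$ changes by $O(\epsilon)$. The half-period map, taken just before the peaks, therefore converges in $C^1$ to
$$(z_1,z_2)\mapsto\Big(\frac{z_1+k(y)}2,\frac{z_2+k(y)}4\Big),\qquad k(y)=\int_{\mathbb R}f(-s^2-y/2)\,ds .$$

The function $k$ vanishes near $y=6$. Up to constants, $k(4)$ and $k'(4)$ are the integrals of $f(-2-r)$ against $r^{-1/2}$ and $r^{-3/2}$. So we can choose $f$ with $k(4)=15$ and $k'(4)=0$. Then $(5,1)\leftrightarrow(10,4)$ is a 2-cycle with multipliers $1/4$ and $1/16$.

At the two zeros of $V$, the limiting values of $y$ are $5\sqrt2-2$ and $10\sqrt2-8$. These differ, and $G$ increases strictly with $y$, so the response is of type I for small $\epsilon$. Finally, approximate $h_{1,2}$ in $C^1$ on $[-2,2]$ by even polynomials and apply (P1). ∎

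## 5 Conclusion

With quadratic SVMs available as auxiliary components, the symmetry lemma of Ref. [4] extends to all stable network responses exactly for incrementally passive devices. Among positive even polynomials, with no auxiliary components, it extends exactly for $c+\beta v^2$. A self-crossing loop of a composite device thus does not prove that any of its parts is asymmetric.

The general construction uses many devices, large amplitudes and widely different memory times, and we have not estimated these quantities. We leave open how small the network can be for a given $h$, and whether Theorem 2(ii) holds with a single memory time.

## Appendix: Proof of Lemma 4

We fix the ideal circuit of Lemma 3 and modify it in finitely many steps. Each parameter is fixed before the next is chosen.

### A.1 A finite period

Place one burst in the middle of each half period, with all biases zero outside the bursts. There the deviation voltages vanish, whatever the wiring. Let the store be the linearisation of the power SVM with
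$$\beta=\tau=\frac{T}{2\ln(1/\lambda)},$$
which obeys $\dot g=v^b-g/\tau$. Give every device the periodic conductance that belongs to its bias.

Let $T\to\infty$. The bank's conductances at the start of a burst tend to $h(0)$, and the decay factor of its deviations between bursts tends to $0$. The store's decay factor tends to $1$ during a burst and to $\lambda$ between bursts. Its initial conductance therefore tends to the solution $3M$ of $g=\lambda(g+D)$.

So the half-period map of the deviations converges locally in $C^1$ to $\Psi$. For every large $T$ it has a stable 2-cycle. Fix such a $T$.

### A.2 Switches and biases

**Fixed wiring.** Give each element its own two nodes. Join every pair of nodes by a switch, of conductance $K$ when the ideal wiring identifies them and $c$ otherwise.

Let $X$ and $j$ be the vectors of deviation voltages and currents of the elements. View each element as a unit conductance in parallel with the remaining current $j-X$. Kirchhoff's laws then read
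$$X+Z(j-X)=0.$$
Here $Zf$ is the voltage vector obtained by minimising, over node potentials, $\frac12|X|^2-f\cdot X$ plus half the power dissipated in the switches.

Let $K\to\infty$ and then $c\to0$. For each of the finitely many wirings, $Z$ tends to the orthogonal projection onto the voltages that the wiring allows. The limit equation is that of the ideal circuit. It is nondegenerate because $\partial j/\partial X$ is a positive diagonal matrix. The implicit function theorem and (P1) let us fix $0<c<K<\infty$.

A static element with law $cv+v^{b+1}$ has differential conductance $c+(b+1)w^b$ at bias $w$. Each switch is the linearisation of such an element at a suitable bias, zero outside the bursts. The same holds for the variable load, with $c=1$.

By (P1) we may replace all biases by $L^1$-close smooth ones, with the same bounds and compact support in $(0,T/2)$. Extend them antisymmetrically. Reversing all voltages leaves the conductance equations unchanged.

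**Nonlinear elements.** Now use the actual elements instead of their linearisations. If an element has bias voltage $v^0(t)$ and bias current $i^0(t)$, add a voltage source in series and a current source across the pair, so that the branch has voltage $v-v^0$ and current $i-i^0$. Give the limiter zero bias and the law $v+\epsilon^{-b}v^{b+1}$.

Divide all deviations by $\epsilon$. As $\epsilon\to0$, the equations converge in $C^1$ to the previous ones. For small $\epsilon$ we obtain a stable asymmetric solution, along which the voltages of the bank lie in a compact subset of $J$. All later changes are uniformly small in time, so they stay in $J$.

**Removing static nonlinearities.** Replace each static law $c_ev+\beta_ev^{b+1}$ by a resistor $c_e$ in parallel with a power SVM of memory time $\sigma$. The static circuit has positive differential conductances, so it supplies a smooth root $\gamma^*$ for (P2).

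Let $Z'$ be the positive semidefinite impedance matrix of the frozen circuit at these edges. The Jacobian of the fast equations $\sigma\dot\gamma_e=\beta_ev_e^b-\gamma_e$ is
$$-I-\operatorname{diag}(b\beta_ev_e^{b-1})\,Z'\operatorname{diag}(v_e).$$
It has the same eigenvalues as $-I-Z'\operatorname{diag}(b\beta_ev_e^b)$, which are real and at most $-1$. So (P2) applies.

**Sources as rails.** Add a small series resistance to each voltage source and pass to its Norton equivalent. Ground one node. The sources now inject currents $I_n(t)$ into the other nodes.

Replace each injection by a small conductance $\eta$ to a *rail*, meaning a node with prescribed potential, here $I_n(t)/\eta$. This only adds a leak $\eta$ to ground, so (P1) applies.

The rail potentials are antisymmetric and vanish near the zeros of $\sin\omega t$. They can therefore be approximated uniformly from
$$\mathcal P=\{\sin\omega t\cdot q(t):\ q\text{ a real trigonometric polynomial of period }T/2\}.$$
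By (P1) we may assume that they lie in $\mathcal P$.

### A.3 A single sine source

**Generating the waveforms.** Let $\mathcal W$ be the smallest linear space that contains $\sin\omega t$ and is closed under
$$\Phi_\sigma(w)=w\,L_\sigma(w^b),\qquad\sigma>0.$$
Clearly $\mathcal W\subset\mathcal P$, and we claim equality.

Take $u\in\mathcal W$ and $w=\sin\omega t+\epsilon u$. For small $|\epsilon|$, the trigonometric polynomial $w^b$ has a nonzero coefficient of $e^{2\mathrm i\omega t}$, because $\sin^b\omega t$ does. The multipliers $1/(1+\mathrm in\omega\sigma)$ are linearly independent functions of $\sigma$. Hence the real span of the functions $L_\sigma(w^b)$ contains $\cos2\omega t$ and $\sin2\omega t$.

So $\mathcal W$ contains $w\cos2\omega t$ and $w\sin2\omega t$. Subtracting the case $\epsilon=0$ shows that it contains $u\cos2\omega t$ and $u\sin2\omega t$. This proves the claim.

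Since $\Phi_\sigma$ is homogeneous of odd degree, scalars can be moved inside it. Every rail potential thus arises from multiples of $\sin\omega t$ by finitely many sums and applications of $\Phi_\sigma$.

**Removing the rails.** We undo these operations one at a time.

* A rail $w_1+w_2$ becomes a free node, joined by conductances $K$ to new rails $2w_1$ and $2w_2$. Its potential tends to $w_1+w_2$ as $K\to\infty$.
* A rail $\Phi_\sigma(w)$ becomes a free node with potential $u$. Join it to ground by a conductance $K^2$. Join it to a new rail $Kw$ by a power SVM with coefficient $K^{1-b}$ and memory time $\sigma$. Writing that SVM's conductance as $K\gamma$, we have
$$\sigma\dot\gamma=(w-u/K)^b-\gamma,\qquad u=\gamma w+O(1/K).$$
In the limit the system is triangular, with the stable solution $\gamma=L_\sigma(w^b)$ and $u=\Phi_\sigma(w)$.

In both cases the rest of the circuit does not depend on $K$, and the convergence is $C^1$ in the state and uniform in time. So (P1) applies. Each step lowers the total number of operations by one.

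Eventually all rails, including ground, have potentials $a_k\sin\omega t$. Merge equal ones and order them as $a_1<\dots<a_r$. Join consecutive rails by conductances $K/(a_{k+1}-a_k)$, and free all but the outer two. As $K\to\infty$ the freed nodes keep their potentials, and (P1) applies once more.

The result is a two-terminal network with a stable asymmetric response to $(a_r-a_1)\sin\omega t$. ∎
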